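# Complete Descriptions of Binary-Encoded Edge Coloring Polytopes for Subcubic Forests and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Margot showed that switched walk inequalities and simple bounds describe the $n$-bit edge coloring polytope of a path. For every $n\ge2$, we give (i) a complete description for forests of maximum degree at most three, and for all forests if $n=2$, by inequalities assembled from a table of 14 patterns, (ii) a complete description for cycles, (iii) a proof that switched walk inequalities and bounds suffice exactly when every component is a path or an even cycle, and (iv) polynomial combinatorial separation for the graphs in (i) and (ii). For $n\ge3$, we also show that (v) trees of maximum degree three need exponentially large coefficients, and no finite table of patterns covers all trees of maximum degree four.

*Key words:* integer programming; binary encoding; edge coloring; complete description

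## 1. Introduction

Throughout, $G$ is a finite simple graph with $m$ edges and no isolated vertices. We write $\delta(v)$ for the set of edges at $v$ and $\Delta(G)$ for the maximum degree. Fix $n\ge2$ and put $N:=\{1,\dots,n\}$. A *color* is a vector in $\{0,1\}^N$. A *coloring* is a matrix $X\in\{0,1\}^{E(G)\times N}$ whose rows $x_e$ differ on adjacent edges. The convex hull of the colorings is the *$n$-bit edge coloring polytope* $Q_n(G)$.

Lee (2002) introduced this model, found families of inequalities on stars and odd cycles, and described the polytope of two adjacent edges. Lee et al. (2005) separated his type-I odd-cycle inequalities. Lee and Margot (2007, Theorem 3) proved that the polytope of a path is described by their *switched walk inequalities* (SWIs) and the bounds $\mathbf 0\le X\le\mathbf 1$. We know of no later extension of this description to a larger class of graphs.

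Related work has taken other directions. Angulo et al. (2015) showed how to optimize over the polytope of a star in time polynomial in $m$ and $n$. Kaibel and Weltge (2015) proved that even two adjacent edges need $2^n$ inequalities in any formulation without additional variables. Delle Donne and Marenco (2016) described the assignment-based vertex coloring polytope of block graphs. For a forest $G$, their result expresses $Q_n(G)$ as a projection from $m2^n$ variables, but it does not identify the inequalities of the projection.

We introduce *switched tree inequalities* (STIs) and *switched cycle inequalities* (SCIs), two explicit finite families in the original variables, and prove the following.

**Theorem 1.** *Let $n\ge2$, and let every component of $G$ be a tree or a cycle. If $\Delta(G)\le3$ or $n=2$, then $Q_n(G)$ is described by the bounds, the STIs of the tree components, and the SWIs and SCIs of the cycle components.*

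Since $Q_n(G)$ is the product of the polytopes of the components, trees and cycles can be treated separately. In Section 2, we put the supporting inequalities for forests into a convenient form. In Sections 3 and 4, we prove Theorem 1 for trees and for cycles, and we determine the graphs for which SWIs suffice. Section 5 concerns separation. In Section 6, we show that for $n\ge3$ a description of our kind cannot reach trees of maximum degree four.

We close this section with notation. We identify a face $F$ of $[0,1]^N$ with its set of colors, and we write $\operatorname{dist}(x,F)$ for the $\ell_1$-distance from $x\in[0,1]^N$ to $F$. This is an affine function of $x$, denoted $\mathbf x(S,S')$ by Lee and Margot. Colors at distance one are *neighbors*, and the face formed by neighbors $a,b$ is written $ab$.

Nonnegative functions on the colors are written as formal sums. Thus $2a+b$ takes the value 2 at $a$, 1 at $b$, and 0 elsewhere. For such a function $p$, let $|p|:=\sum_c p(c)$, and call the elements of its support the *colors of* $p$. For an affine function $f$, let $f^+$ be the function $\max\{f,0\}$ on the colors.

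In this notation, an SWI is given by a walk $e_1,\dots,e_r$, with $r\ge2$ and consecutive edges distinct, and by colors $c_1,\dots,c_{r-1}$, each a neighbor of the next:

$$\text{(SWI)}\qquad \operatorname{dist}(x_{e_1},c_1)+\sum_{i=2}^{r-1}\operatorname{dist}(x_{e_i},c_{i-1}c_i)+\operatorname{dist}(x_{e_r},c_{r-1})\ge1 .$$

## 2. Price Inequalities

Give each vertex $v$ a nonnegative function $p_v$ on the colors, called its *price*. Give each edge $e=uv$ an affine function $f_e$ such that $f_e(c)\le p_u(c)+p_v(c)$ for all colors $c$. A coloring uses each color at most once at each vertex, so it satisfies the *price inequality*

$$\text{(PI)}\qquad \sum_e f_e(x_e)\le\sum_v|p_v| .$$

The next result is essentially a dual form of the integrality of the assignment-based formulation on block graphs (Delle Donne and Marenco 2016). We prove it directly because we need the bound on the supports. The prices used are the marginal prices for the assignment problem of Demange (1982) and Leonard (1983).

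**Theorem 2.** *Let $G$ be a forest with $\Delta(G)\le2^n$. Let the $\phi_e$ be linear functions, and let $\beta$ be the maximum of $\sum_e\phi_e(x_e)$ over $Q_n(G)$. Then $\sum_e\phi_e(x_e)\le\beta$ can be written as a PI in which each $p_v$ has at most $|\delta(v)|-1$ colors.*

*Proof.* We may assume that $G$ is a tree. Root it at a leaf, and work upward. Let $e_1,\dots,e_k$ join $v$ to its children $u_1,\dots,u_k$, and put $g_i:=\phi_{e_i}-p_{u_i}$. Let $\omega_v$ be the maximum of $\sum_i g_i(\sigma_i)$ over all assignments of distinct colors $\sigma_1,\dots,\sigma_k$, and fix an optimal assignment $\sigma$.

At the root, put $p_v:=0$. At any other vertex, let $\omega_v(c)$ be the maximum over the assignments that avoid $c$, and put $p_v(c):=\omega_v-\omega_v(c)$. This price is nonnegative and vanishes outside the $k=|\delta(v)|-1$ colors of $\sigma$.

By induction, if the edge above $v$ has color $c$, then the best total value of the edges below $v$ is $\sum_w\omega_w-p_v(c)$, where $w$ ranges over $v$ and its descendants. Hence $\beta=\sum_v\omega_v$.

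We claim that $\sigma_i$ maximizes $g_i-p_v$. This is clear at the root. Elsewhere, let $c\ne\sigma_i$, and let $\tau$ be an optimal assignment among those avoiding $c$. Superimpose $\sigma$ and $\tau$ as a bipartite multigraph, and replace the pair $(i,\sigma_i)$ of $\sigma$ by $(i,c)$. Every index has degree two, every color has degree at most two, and $\sigma_i$ has degree at most one. The multigraph therefore splits into two assignments, one of which avoids $\sigma_i$. Consequently

$$\omega_v(c)+\omega_v-g_i(\sigma_i)+g_i(c)\le\omega_v+\omega_v(\sigma_i),$$

which proves the claim.

For $e=uv$, let $\gamma_e$ be the maximum of $\phi_e-p_u-p_v$ over the colors, and put $f_e:=\phi_e-\gamma_e$. The claim gives $\omega_v=|p_v|+\sum_i\gamma_{e_i}$. Thus $\beta=\sum_v|p_v|+\sum_e\gamma_e$, as required. □

The PIs form an infinite family. We next determine finitely many of them that imply the rest.

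## 3. Switched Tree Inequalities

A *tile* is an affine function of one of two kinds.

- For a face $F$ of dimension at most two, $\langle F\rangle:=1-\operatorname{dist}(\cdot,F)$. Its positive part is the sum of the colors of $F$. We speak of *point*, *segment*, and *square* tiles.
- For a color $a$ with distinct neighbors $b,c,d$, the *claw* with center $a$ is $\langle a;bcd\rangle:=\langle ab\rangle+\langle ac\rangle+\langle ad\rangle-\langle a\rangle$. Its positive part is $2a+b+c+d$.

The colors of a tile $t$ are those of $t^+$. A *label* is a function of one of the forms

$$a,\qquad a+b\ \text{ with }\operatorname{dist}(a,b)\in\{1,2\},\qquad 2a+b\ \text{ with }\operatorname{dist}(a,b)=1 .$$

A *link* is an affine function together with one or two *charges*, as listed in Table 1. Links 1–3 are *one-sided*, and the others are *two-sided*. On the colors, each function is at most the sum of its charges.

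**Table 1. Links**

| No. | Function | First charge | Second charge |
|---|---|---|---|
| 1 | $\langle a\rangle$ | $a$ | |
| 2 | $\langle ab\rangle$ | $a+b$ | |
| 3 | $\langle a\rangle+\langle ab\rangle$ | $2a+b$ | |
| 4 | $\langle ab\rangle$ | $a$ | $b$ |
| 5 | $2\langle ab\rangle$ | $2a+b$ | $b$ |
| 6 | $3\langle ab\rangle$ | $2a+b$ | $a+2b$ |
| 7 | $\langle ab\rangle+\langle ac\rangle$ | $2a$ | $b+c$ |
| 8 | $\langle ab\rangle+\langle ac\rangle$ | $2a+b$ | $c$ |
| 9 | $\langle ab\rangle+2\langle ac\rangle$ | $2a+b$ | $a+2c$ |
| 10 | $3\langle ab\rangle+\langle ac\rangle$ | $4a+2b$ | $b+c$ |
| 11 | $\langle a;bcd\rangle$ | $2a+b$ | $c+d$ |
| 12 | $\langle abcd\rangle$ | $a+b$ | $c+d$ |
| 13 | $\langle abcd\rangle$ | $a+d$ | $b+c$ |
| 14 | $\langle abcd\rangle+\langle ac\rangle$ | $2a+b$ | $2c+d$ |

*Note.* The colors $b,c$ are distinct neighbors of $a$. In link 11, $d$ is a third neighbor of $a$. In links 12–14, $d$ is the fourth color of the square through $a,b,c$.

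A charge $q$ *fits* a price $p$ if $q\le p$, with equality at some color of $q$. A *switched tree* consists of

(a) a nonempty set $U$ of vertices inducing a tree, with a positive multiple $p_v$ of a label for each $v\in U$;

(b) for each edge with both ends in $U$, a positive multiple of a two-sided link, whose charges, in one order or the other, fit the prices of the two ends;

(c) for each edge with exactly one end in $U$, either nothing or a positive multiple of a one-sided link whose charge fits the price of that end.

Let $f_e$ be the function placed on $e$, and let $f_e:=0$ if there is none. The resulting inequality

$$\text{(STI)}\qquad\sum_e f_e(x_e)\le\sum_{v\in U}|p_v|$$

is a PI, so it is valid. A charge whose colors belong to a label fits exactly one multiple of that label. Hence the labels and oriented links determine all multipliers up to a common factor, and there are finitely many STIs up to scaling.

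**Example 1.** Let $n=3$, and let $b,c,d$ be the neighbors of $a$. Suppose that $\delta(u)=\{e_0,e_1,e_2\}$ and $\delta(v)=\{e_0,e_3,e_4\}$. Take $p_u=2a+b$ and $p_v=c+d$, with link 11 on $e_0$ and multiples of link 1 on the other four edges. This gives

$$\operatorname{dist}(x_{e_0},a)+2\operatorname{dist}(x_{e_1},a)+\operatorname{dist}(x_{e_2},b)+\operatorname{dist}(x_{e_3},c)+\operatorname{dist}(x_{e_4},d)\ge2 .$$

**Theorem 3.** *Let $G$ be a forest and $n\ge2$. If $\Delta(G)\le3$ or $n=2$, then the STIs and the bounds describe $Q_n(G)$.*

The proof rests on three lemmas, which account in turn for the tiles, the labels, and the links. With the conventions of Table 1, a *bundle* is a subset of

$$\{\langle a\rangle,\langle ab\rangle,\langle ac\rangle,\langle a;bcd\rangle\}\qquad\text{or of}\qquad\{\langle ab\rangle,\langle ac\rangle,\langle abcd\rangle\},$$

where the claw is omitted if $n=2$. Any two colors that occur in a bundle are at distance at most two.

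**Lemma 1.** *Let $f$ be affine and positive on at most four colors. Then there are a bundle $\mathcal T$ and numbers $\alpha_t>0$, $t\in\mathcal T$, such that $f\le\sum_t\alpha_t t$ on $[0,1]^N$ and $f^+=\sum_t\alpha_t t^+$.*

*Proof.* If $f^+=0$, take the empty bundle. Otherwise, after a symmetry of the cube, $f=h-\sum_jw_jx^j$ with $h>0$ and $0\le w_1\le\dots\le w_n$. Replacing $w_j$ by $\min\{w_j,h\}$ does not decrease $f$ and leaves $f^+$ unchanged, so assume that $w_j\le h$.

The value of $f$ at the $j$th unit vector is $y_j:=h-w_j$, so $y_j=0$ for $j>3$. Put $y_3:=0$ if $n=2$. Let $a$ be the origin, and let $b,c$ be the first two unit vectors. If $y_1+y_2\le h$, then, with $d$ the third unit vector,

$$f=y_3\langle a;bcd\rangle+(y_1-y_3)\langle ab\rangle+(y_2-y_3)\langle ac\rangle+(h-y_1-y_2)\langle a\rangle .$$

Otherwise $f$ is positive on the whole square $abcd$ through $a,b,c$. Then $y_3=0$ and

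$$f=(y_1+y_2-h)\langle abcd\rangle+(h-y_2)\langle ab\rangle+(h-y_1)\langle ac\rangle .$$

In both formulas the coefficients are nonnegative, and no two tiles have opposite signs at a color. Hence the positive parts add up. □

Now let $G$ be a tree. Fix a set $R_v$ of at most two colors for each vertex and a bundle $\mathcal T_e$ for each edge. For a subtree $H$ with at least one edge, let $K(H)$ be the cone of nonnegative vectors $(\alpha,p)$, with $\alpha_e\in\mathbb R^{\mathcal T_e}$ for $e\in E(H)$ and $p_v\in\mathbb R^{R_v}$ for $v\in V(H)$, such that

$$\sum_{t\in\mathcal T_e}\alpha_{e,t}\,t^+\le p_u+p_v\qquad\text{for all }e=uv\in E(H).$$

Call a nonzero point of a cone *extreme* if it spans an extreme ray. We use two standard facts about a cone written with nonnegative variables, slacks included, and $k$ homogeneous equations.

(E1) An extreme point has at most $k+1$ positive variables.

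(E2) If the positive variables of a nonzero point are among those of an extreme point, then the two points are proportional.

**Lemma 2.** *In an extreme point of $K(H)$, every nonzero price is a multiple of a label.*

*Proof.* We use induction on $|E(H)|$. If $H$ is a single edge $e$, then by (E2) each extreme point is a multiple of a *generator* of one of two kinds:

- one unit of price on one color at one end, with $\alpha_e=0$;
- one tile $t$ with coefficient 1, where for each color $c$ of $t$ the amount $t^+(c)$ is placed entirely in the price of one end.

Every nonzero price in a generator is a multiple of a label.

Next suppose that $H$ is the union of two subtrees $H_1,H_2$ sharing only a vertex $w$. Let $\rho$ be extreme in $K(H)$, with restrictions $\rho_1,\rho_2$. If $p_w=0$, then $\rho$ is the sum of its two restrictions, so one of them is zero and the other is extreme.

If $p_w\ne0$, let $D_i$ be the linear hull of the smallest face of $K(H_i)$ containing $\rho_i$. The pairs in $D_1\times D_2$ that agree at $w$ form the line through $\rho$. The projection $D_i\to\mathbb R^{R_w}$ is therefore injective, since a nonzero vector in its kernel, extended by zero, would lie off that line. So $\dim D_i\le2$. If both dimensions were two, then both projections would be bijective and the agreeing pairs would form a plane. Hence one of $\rho_1,\rho_2$ is extreme.

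Now let $|E(H)|\ge2$, and consider a price $p_v$ of $\rho$. We may assume that it has two colors. If $v$ is not a leaf of $H$, split $H$ at $v$ and apply induction. Otherwise, let $e=uv$ be its edge, and split $H$ at $u$ into $e$ and $H-v$. We are done if the restriction to $e$ is extreme. In the remaining case, the preceding two paragraphs show that

- $p_u\ne0$ and the restriction to $H-v$ is extreme, so $p_u$ is a multiple of a label;
- the restriction to $e$ is $sr+s'r'$, where $s,s'>0$ and $r,r'$ are generators with linearly independent prices at $u$.

We are again done if $r$ or $r'$ has zero price at $v$. So assume that each has a tile whose colors are divided between the two ends. A bundle has at most one tile with four colors, and the division of that tile is dictated by $R_u$ and $R_v$. Thus we may assume that $r'$ has a segment tile. Write $R_u=\{a,b\}$ and $R_v=\{c,d\}$, where this tile is $\langle ac\rangle$, with $a$ placed at $u$ and $c$ at $v$.

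*Case I. The tile of $r$ is a segment.* It places $b$ at $u$, by independence, and $d$ at $v$, because $p_v$ has two colors. So $p_u=s'a+sb$ and $p_v=s'c+sd$. The distances $\operatorname{dist}(a,b)$ and $\operatorname{dist}(c,d)$ lie in $\{1,2\}$ and have the same parity. They are therefore equal, and $p_v$ is a multiple of a label because $p_u$ is.

*Case II. The tile of $r$ is a square.* Then $p_u=(s+s')a+sb$. This forces $s=s'$ and $\operatorname{dist}(a,b)=1$. Hence $\operatorname{dist}(c,d)=1$ and $p_v=s(2c+d)$.

*Case III. The tile of $r$ is a claw.* Its center is $a$ or $c$. If the center is $a$, then $p_u=(2s+s')a+sb$ has weights in a ratio greater than two. If the center is $c$, then $p_u=(s+s')a+sb$ has unequal weights on colors at distance two. Neither is a multiple of a label, so this case does not occur. □

**Lemma 3.** *Let $\mathcal T$ be a bundle, and let $\pi,\pi'$ be labels. Let $(\alpha,\lambda,\lambda')$ be extreme in the cone*

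$$\Big\{(\alpha,\lambda,\lambda')\ge0:\ \sum_{t\in\mathcal T}\alpha_t t^+\le\lambda\pi+\lambda'\pi'\Big\},$$

*with $\alpha\ne0$ and $\lambda>0$. Then $\sum_t\alpha_t t$ is the function of a positive multiple of a link. If $\lambda'=0$, the link is one-sided and its charge fits $\lambda\pi$. If $\lambda'>0$, it is two-sided and its charges fit $\lambda\pi$ and $\lambda'\pi'$.*

*Proof.* Discard the tiles with $\alpha_t=0$. Put $g:=\sum_t\alpha_t t^+$, and let $W$ be its set of colors. Only the constraints at the colors of $W$ are needed, and we give each of them a slack variable.

*Case I. $\lambda'=0$.* Then $|W|\le2$, so the tiles are among $\langle a\rangle$ and $\langle ab\rangle$. By (E1), tiles and positive slacks together number at most $|W|$. If there is one tile, then one of its colors has zero slack, and we get link 1 or 2. If there are two, then there is no slack. This forces $\pi=2a+b$ and gives link 3.

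*Case II. $\lambda'>0$, and no tile has four colors.* The tiles share a color $a$, and exactly $|W|-1$ of them are segments. By (E1), tiles and positive slacks together number at most $|W|-1$. So there is no point tile and no slack.

Put $\operatorname{ex}(\pi):=\pi(a)-\sum_{c\in W\setminus\{a\}}\pi(c)$. Then

$$\lambda\operatorname{ex}(\pi)+\lambda'\operatorname{ex}(\pi')=0. \tag{1}$$

If $\operatorname{ex}(\pi)=0$, then the restriction of $\pi$ to $W$ is a nonnegative combination of the positive parts of the tiles. This gives a point of the cone with $\lambda=1$, $\lambda'=0$, and no slack, contrary to (E2). So we may assume that $\operatorname{ex}(\pi)>0>\operatorname{ex}(\pi')$.

Up to scaling and naming, the restriction of $\pi$ to $W$ is $a$ or $2a+b$, and that of $\pi'$ is one of

$$b,\quad c,\quad a+2b,\quad a+2c,\quad b+c .$$

Equation (1) fixes $\lambda/\lambda'$, and the absence of slack then fixes $\alpha$. For $a$, these five possibilities give links 4, 4, 5, 5, 7, after renaming colors. For $2a+b$, they give links 5, 8, 6, 9, 10.

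*Case III. One tile is a claw $\langle a;bcd\rangle$.* The labels partition its colors. Say that $\pi$ has colors $a,b$, so that $\pi'=c+d$. Consider the point consisting of this claw alone, with coefficient 1, and the multipliers $2/\pi(a)$ and 1. It has slack only at $b$, and only if $\pi(b)\ge\pi(a)$. In that event the given point also has slack at $b$, since $g(b)<g(a)\le\lambda\pi(a)\le\lambda\pi(b)$. By (E2) the two points are proportional, and we get link 11.

*Case IV. One tile is a square.* Again the labels partition its colors. Suppose first that every color of weight two in $\pi$ or $\pi'$ has positive slack. Applying (E2) to the square alone, with both multipliers equal to 1, gives link 12 or 13.

Otherwise, rename the labels and colors so that $\pi=2a+b$, the slack at $a$ is zero, and $c,d$ are as in Table 1. All other tiles are sides of the square, so

$$g(c)-g(d)=\alpha_{\langle ac\rangle}-\alpha_{\langle bd\rangle}=g(a)-g(b)\ge\lambda>0,$$

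where an absent tile has coefficient zero. In particular, $\langle ac\rangle$ is present. Consider the point with tiles $\langle abcd\rangle+\langle ac\rangle$ and multipliers 1 and $2/\pi'(c)$. It has slack only at $d$, and only if $\pi'(d)\ge\pi'(c)$. In that event the given point also has slack at $d$, because $g(d)<g(c)$. Now (E2) gives link 14. □

*Proof (Theorem 3).* We may assume that $G$ is a tree. If $\Delta(G)\le3$, then by Theorem 2 it suffices to derive every PI whose prices have at most two colors each.

The same reduction holds for $n=2$ and any degrees. Taking $U=\{v\}$ and link 2 on all of $\delta(v)$ gives the STIs

$$\sum_{e\in\delta(v)}x_e^j\le2,\qquad\sum_{e\in\delta(v)}(1-x_e^j)\le2\qquad(j=1,2).$$

If some degree exceeds four, these are infeasible and $Q_2(G)$ is empty. Otherwise Theorem 2 applies. At a vertex $v$ of degree four, these STIs imply $\sum_{e\in\delta(v)}\ell(x_e)=\sum_c\ell(c)$ for every affine $\ell$. Any function on the four colors, and in particular $p_v$, has the form $\ell+\lambda a$ with $\ell$ affine, $\lambda\ge0$, and $a\in\{00,10\}$. Subtract $\ell$ from $p_v$ and from each $f_e$ with $e\in\delta(v)$. This changes the PI by an implied equation and leaves $p_v$ with at most one color.

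So consider a PI in which the set $R_v$ of colors of $p_v$ has at most two elements for every $v$. Each $f_e$ is positive on at most four colors. Lemma 1 supplies bundles $\mathcal T_e$ and a point $(\alpha,p)\in K(G)$ whose inequality

$$\sum_e\sum_{t\in\mathcal T_e}\alpha_{e,t}\,t(x_e)\le\sum_v|p_v| \tag{2}$$

implies the PI, given the bounds. Since (2) is linear in $(\alpha,p)$, it remains to show that (2) is an STI when $\rho=(\alpha,p)$ is extreme.

Let $U:=\{v:p_v\ne0\}$. Every edge with $\alpha_e\ne0$ meets $U$. Hence $U$ is nonempty, and it induces a tree, for otherwise $\rho$ would split along its components. By Lemma 2, $p_v=\lambda_v\pi_v$ for labels $\pi_v$, where outside $U$ we take $\lambda_v=0$ and any label.

Let $e=uv$ with $u\in U$. We claim that $(\alpha_e,\lambda_u,\lambda_v)$ is extreme in the cone of Lemma 3. If not, write it as a sum of two nonproportional points $(\alpha^i,\lambda_u^i,\lambda_v^i)$, $i=1,2$. Extend the $i$th point to $G$ by multiplying $\rho$ by $\lambda_u^i/\lambda_u$ on the component of $G-e$ containing $u$, and by $\lambda_v^i/\lambda_v$ on the other component. (If $v\notin U$, then $\rho$ vanishes on that component, and we extend by zero.) This decomposes $\rho$ in $K(G)$, a contradiction.

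If also $v\in U$, the claim shows that $\alpha_e\ne0$. Lemma 3 now gives conditions (b) and (c) of a switched tree. □

**Corollary 1.** *Let $n\ge2$, and let $G$ be a forest with $\Delta(G)\le3$ in which no two vertices of degree three are adjacent. Then the bounds and the STIs with coefficients in $\{0,\pm1\}$ describe $Q_n(G)$.*

*Proof.* Here $|R_u|+|R_v|\le3$ for every edge $uv$, so no tile has four colors. The induction of Lemma 2 then yields only the labels $a$ and $a+b$ with $a,b$ neighbors. For these, Lemma 3 yields only links 1, 2, and 4, and all multipliers are equal. □

For a path we have $|R_v|\le1$, and only links 1 and 4 remain. Such an STI is an SWI or follows from the bounds, so we recover the theorem of Lee and Margot.

## 4. Switched Cycle Inequalities

Let $G$ be an odd cycle. Choose a face $F_v$ of dimension at most one for each vertex, in such a way that $F_u\cup F_v$ is also a face of dimension at most one for each edge $e=uv$. With $a,b$ denoting neighbors, define

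$$h_e(x):=\begin{cases}2\operatorname{dist}(x,a)-1,&\text{if the faces at the ends of $e$ are $a$ and $a$};\\ 2\operatorname{dist}(x,ab),&\text{if they are $a$ and $b$};\\ \operatorname{dist}(x,a)+\operatorname{dist}(x,ab)-\tfrac12,&\text{if they are $a$ and $ab$};\\ \operatorname{dist}(x,ab),&\text{if they are $ab$ and $ab$}.\end{cases}$$

The corresponding *switched cycle inequality* is

$$\text{(SCI)}\qquad\sum_e h_e(x_e)\ge1 .$$

An even cycle has no SCIs. If all $F_v$ equal one color, we obtain a type-I odd-cycle inequality of Lee (2002). If all equal one segment, the SCI says that an odd cycle needs a third color. We believe this to be Lee's second odd-cycle family, and we claim only the mixed patterns as new.

**Example 2.** Let $n=2$ and $(a,b,c,d)=(00,10,01,11)$. On the cycle $e_1,\dots,e_5$, give the face $ab$ to both ends of $e_1$ and the face $a$ to the other vertices. With superscripts indexing bits, the SCI is

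$$x_1^2+(x_2^1+2x_2^2)+2(x_3^1+x_3^2)+2(x_4^1+x_4^2)+(x_5^1+2x_5^2)\ge4 .$$

It is tight at the ten affinely independent colorings $cbaca$, $dbaca$, $cbaba$, $abacb$, $bcaca$, $cacab$, $cabab$, $abcab$, $bacac$, $babca$, so it describes a facet. Thus coefficients in $\{0,\pm1\}$ do not suffice for cycles.

**Theorem 4.** *If $G$ is a cycle and $n\ge2$, then the SWIs, the SCIs, and the bounds describe $Q_n(G)$.*

We prepare the proof with an auxiliary graph and three lemmas. Let $G$ be any cycle, and suppose that each edge $e$ has been given a pair $L_e$ of neighboring colors. For $\delta(v)=\{e,e'\}$, put $R_v:=L_e\cap L_{e'}$. The graph $\Gamma$ has the nodes $(e,c)$ with $c\in L_e$. A *rung* joins the two nodes of each $e$. For $\delta(v)=\{e,e'\}$ and $c\in R_v$, a *rail at $v$* joins $(e,c)$ to $(e',c)$. For every coloring, the nodes of the form $(e,x_e)$ are a stable set of $\Gamma$.

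Let $\operatorname{sg}(c)$ be $1$ if $c$ has an even number of ones, and $-1$ otherwise.

**Lemma 4.** *If $\Gamma$ has an odd cycle $Z$, then $m$ is odd and $Z$ uses exactly one rail at each $v$. The stable set polytope of $\Gamma$ is described by the bounds and the edge and odd-cycle inequalities.*

*Proof.* The rails at the two ends of an edge of $G$ form a cut of $\Gamma$. So the number of rails of $Z$ at $v$, which is at most two, has the same parity for all $v$. The sign of the color changes exactly along rungs, so $Z$ has an even number of rungs. It therefore has an odd number of rails, and the first statement follows.

Gerards and Schrijver (1986) proved the second statement for every graph containing no *odd $K_4$*, that is, no subdivision of $K_4$ in which all four triangles have become odd cycles. If some $|R_v|\le1$, then all odd cycles of $\Gamma$, if any, share an edge. This excludes an odd $K_4$. Otherwise all $L_e$ are equal, and $\Gamma$ is a prism, which is planar with at most two odd faces. An odd $K_4$ would divide the plane into four regions, each containing an odd face. □

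For an odd cycle $Z$, let $c_v(Z)$ be the color of its rail at $v$. The nodes of $Z$ belonging to $e=uv$ are those with color in $\{c_u(Z),c_v(Z)\}$.

Write $L_e=\{c_+,c_-\}$ according to sign. For $x\in[0,1]^N$, put

$$\ell_e:=\operatorname{dist}(x,L_e),\qquad\eta_e:=\operatorname{dist}(x,c_+)-\operatorname{dist}(x,c_-).$$

Then $|\eta_e|\le1$, and $\operatorname{dist}(x,c)=\ell_e+\frac12+\frac12\operatorname{sg}(c)\eta_e$ for $c\in L_e$. For a nonnegative function $g$ that vanishes outside $L_e$, define the affine function

$$\hat g(x):=\tfrac12(1-\eta_e)\,g(c_+)+\tfrac12(1+\eta_e)\,g(c_-)-\ell_e\max g .$$

It satisfies $\hat g\le g$ on the colors. With $D:=g(c_+)-g(c_-)$, we have

$$|g|-2\hat g(x)=(|g|+|D|)\,\ell_e+D\,\eta_e. \tag{3}$$

**Lemma 5.** *Every SCI is valid.*

*Proof.* Choose $L_e\supseteq F_u\cup F_v$ for each $e=uv$. Form two odd cycles of $\Gamma$ from rails with colors in $F_v$. Where $F_v$ has two colors, the first cycle takes the one of sign $1$ and the second takes the other.

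Let $g_e$ be the average of their incidence vectors on the nodes of $e$. In the four cases defining $h_e$, this is $a$, $a+b$, $a+\frac12b$, and $\frac12(a+b)$. Thus $h_e=|g_e|-2\hat g_e$ by (3). Averaging the two odd-cycle inequalities shows that every coloring satisfies

$$2\sum_eg_e(x_e)\le\sum_e|g_e|-1. \tag{4}$$

The SCI follows because $\hat g_e\le g_e$. □

**Lemma 6.** *Let $X$ satisfy the bounds, the SWIs, and the SCIs. Let $g$ be a nonnegative combination of node incidence vectors of rungs, rails, and odd cycles of $\Gamma$, in which the odd cycles have total weight $z$. Let $g_e$ be its restriction to the nodes of $e$. Then*

$$\sum_e\big(|g_e|-2\hat g_e(x_e)\big)\ge z .$$

*Proof.* Let $z_Z$ be the weight of the cycle $Z$, and let $p_v(c)$ be the weight of the rail of color $c$ at $v$. Put

$$\theta_v:=\sum_Zz_Z\operatorname{sg}(c_v(Z)),\qquad\tau_v:=\theta_v+2\sum_{c\in R_v}\operatorname{sg}(c)\,p_v(c).$$

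Let $\bar\tau_v$ be the point of $[-z,z]$ nearest to $\tau_v$. Since $\theta_v\in[-z,z]$, we have $|\tau_v-\theta_v|=|\tau_v-\bar\tau_v|+|\bar\tau_v-\theta_v|$.

Consider $e=uv$. The quantity $D$ in (3), taken for $g_e$, equals $\frac12(\tau_u+\tau_v)$. The cycle $Z$ contains $1+\frac12|\operatorname{sg}(c_u(Z))-\operatorname{sg}(c_v(Z))|$ nodes of $e$. Hence

$$\begin{aligned}2|g_e|&\ge2z+|\tau_u-\theta_u|+|\theta_u-\theta_v|+|\theta_v-\tau_v|\\&\ge2z+|\tau_u-\bar\tau_u|+|\bar\tau_u-\bar\tau_v|+|\bar\tau_v-\tau_v| .\end{aligned} \tag{5}$$

For $s>0$, let $\sigma_v=\sigma_v(s)$ be the sign of $\tau_v$ if $|\tau_v|>s$, and 0 otherwise. This is an odd nondecreasing function of $\tau_v$. So neither $\sigma_u+\sigma_v$ nor $\sigma_u-\sigma_v$ takes both signs as $s$ varies. Also $\bar\tau_v=\int_0^z\sigma_v\,ds$ and $\tau_v-\bar\tau_v=\int_z^\infty\sigma_v\,ds$. Evaluate $\ell_e$ and $\eta_e$ at $x_e$. Then (3), (5), and $\ell_e\ge0$ give

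$$|g_e|-2\hat g_e(x_e)\ge\int_0^zA_e\,ds+\int_z^\infty B_e\,ds,$$

where

$$\begin{aligned}A_e&:=\tfrac12\big(2+|\sigma_u-\sigma_v|+|\sigma_u+\sigma_v|\big)\ell_e+\tfrac12(\sigma_u+\sigma_v)\eta_e,\\ B_e&:=\tfrac12\big(|\sigma_u|+|\sigma_v|+|\sigma_u+\sigma_v|\big)\ell_e+\tfrac12(\sigma_u+\sigma_v)\eta_e .\end{aligned}$$

If $\sigma_v\ne0$, then $R_v$ contains a color $c_v$ of sign $\sigma_v$. Up to exchanging $u$ and $v$, the integrands are as follows.

| Signs | $A_e$ | $B_e$ |
|---|---|---|
| $\sigma_u=\sigma_v\ne0$ | $2\operatorname{dist}(x_e,c_u)-1$ | $2\operatorname{dist}(x_e,c_u)-1$ |
| $\sigma_u=-\sigma_v\ne0$ | $2\ell_e$ | $\ell_e$ |
| $\sigma_u\ne0=\sigma_v$ | $\operatorname{dist}(x_e,c_u)+\ell_e-\frac12$ | $\operatorname{dist}(x_e,c_u)-\frac12$ |
| $\sigma_u=\sigma_v=0$ | $\ell_e$ | $0$ |

It suffices to show that $\sum_eA_e\ge1$ for $s<z$ and that $\sum_eB_e\ge0$ for all $s$.

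Let $s<z$. Then $m$ is odd and every $R_v$ is nonempty. If $|R_v|=1$, then $|\tau_v|\ge z$, so $\sigma_v=0$ implies $|R_v|=2$. Put $F_v:=\{c_v\}$ if $\sigma_v\ne0$, and $F_v:=R_v$ otherwise. The SCI of these faces is $\sum_eA_e\ge1$.

For the second sum, consider the subgraph of $G$ formed by the vertices with $\sigma_v\ne0$ and the edges whose ends have opposite signs. If it is all of $G$, then $\sum_eB_e=\sum_e\ell_e\ge0$. Otherwise its components are paths, possibly single vertices. Extend each path by one edge of $G$ in each direction. (The two added edges coincide if the path spans $G$.) Together with the colors $c_v$, each resulting walk defines an SWI. By the table, $\sum_eB_e$ is the sum of the slacks of these SWIs, so it is nonnegative. □

*Proof (Theorem 4).* Validity is given by Lemma 5. Let $X$ satisfy the stated inequalities. Let the $f_e$ be affine functions, and let $\beta$ be the maximum of their sum over all colorings. We show that $\sum_ef_e(x_e)\le\beta$.

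We are free to add a constant to each $f_e$. In coordinates chosen separately for each edge, we may thus write

$$f_e(x)=w_2-\sum_jw_jx^j,\qquad0\le w_1\le\dots\le w_n .$$

Let $L_e$ consist of the origin and the first unit vector of these coordinates. Give the node $(e,c)$ of $\Gamma$ the weight $f_e(c)\ge0$. The function $f_e$ is also nonnegative at the second unit vector, and $e$ is adjacent to only two edges. So every stable set of $\Gamma$ extends greedily to a coloring of no smaller value. The maximum weight of a stable set is therefore at most $\beta$.

By Lemma 4 and LP duality, the node weights are covered by a nonnegative combination of single nodes, edges, and odd cycles of total cost at most $\beta$. Here a node or an edge costs 1, and a cycle $Z$ costs $(|Z|-1)/2$. Among the cheapest covers, first minimize the total weight $z$ of the cycles, and then that of the edges.

This cover is exact. Indeed, suppose that some node is covered in excess. If it lies on a cycle in use, move a little weight from that cycle to the perfect matching of its other nodes. Otherwise, if it lies on an edge in use, move a little weight from that edge to its other end. Otherwise, reduce the multiplier of the node itself. Each step contradicts the choice of the cover.

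Thus $f_e=g_e+y_e$ on $L_e$, where $g$ is as in Lemma 6 and $y\ge0$ records the single nodes. The cost of the cover is

$$\tfrac12\Big(\sum_e|g_e|-z\Big)+\sum_e|y_e|\le\beta .$$

For $j\ge2$ we have $w_j\ge w_2\ge\max g_e$. Hence $f_e\le\hat g_e+|y_e|$ on $[0,1]^N$. Lemma 6 now gives $\sum_ef_e(x_e)\le\beta$. □

Theorems 3 and 4 together prove Theorem 1. They also settle how far the SWIs go.

**Corollary 2.** *For $n\ge2$, the SWIs and the bounds describe $Q_n(G)$ if and only if every component of $G$ is a path or an even cycle.*

*Proof.* Sufficiency has been shown. For necessity, consider the point whose rows all equal $(\frac12,0,\dots,0)$. It satisfies every SWI, since the first and last terms are each at least $\frac12$. If it lies in $Q_n(G)$, then $G$ has a coloring with two colors, so every component is a path or an even cycle. □

## 5. Separation

Lee and Margot (2007) separate SWIs in polynomial time by shortest paths. The new families can be separated by dynamic programming.

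**Proposition 1.** *Let $X\in[0,1]^{E(G)\times N}$. For a forest as in Theorem 3, a violated STI can be found, if one exists, with $m\,n^{O(1)}$ arithmetic operations. The same holds for the SCIs of a cycle, provided that $X$ satisfies the SWIs.*

*Proof.* Let $\tilde x_e$ be a color nearest to $x_e$. Each coordinate in which a color differs from $\tilde x_e$ contributes at least $\frac12$ to its distance from $x_e$. Consequently, if a tile is positive at $x_e$, then its colors lie within distance four of $\tilde x_e$. Call a label a *candidate* at $v$ if each of its colors is that close to $\tilde x_e$ for some $e\in\delta(v)$. There are $n^{O(1)}$ candidates at each vertex.

If some STI is violated, then so is one that uses only candidates. For $n=2$, all labels are candidates. For $\Delta(G)\le3$, take a violated inequality (2). Delete the tiles with $t(x_e)\le0$, and then delete from each $R_v$ the colors that belong to no remaining tile on $\delta(v)$. The inequality stays violated, so some extreme point of the reduced cone gives a violated STI.

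Root each tree. For a candidate $\pi$ at $v$, let $M(v,\pi)$ be the largest contribution to the violation from $v$ and everything below it, given that $p_v=\pi$. It equals $-|\pi|$ plus, for each edge $e$ from $v$ to a child $w$, the largest of

- zero;
- $f(x_e)$, for a multiple $f$ of a one-sided link whose charge fits $\pi$;
- $f(x_e)+\lambda'M(w,\pi')$, for a candidate $\pi'$ at $w$ and a multiple $f$ of a two-sided link whose charges fit $\pi$ and $\lambda'\pi'$.

There are $n^{O(1)}$ such choices. To finish, try each pair $(v,\pi)$ as the top of $U$, adding the best choice of the first two kinds for the edge above $v$.

Now let $G$ be an odd cycle, and suppose that $X$ satisfies the SWIs but violates an SCI. Suppose that $\hat g_e(x_e)\le0$ for some $e$, in the notation of Lemma 5. Replacing $\hat g_e$ by 0 keeps the inequality violated, and by (4) keeps it valid. Every coloring of the path $G-e$ extends to $G$, so the new inequality is valid for $Q_n(G-e)$. This contradicts the description for paths.

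Hence $\operatorname{dist}(x_e,F_u\cup F_v)<1$ for every $e=uv$, which leaves $n^{O(1)}$ choices for each $F_v$. Once the face at one vertex is fixed, minimizing $\sum_eh_e(x_e)$ is a shortest path problem in an acyclic network with $m+1$ layers. □

## 6. Coefficients of Facets

By Theorem 3 and Table 1, if $G$ is a forest with $\Delta(G)\le3$, then $Q_n(G)$ is described by inequalities in which every row is proportional to an integer vector with entries between $-4$ and $4$. We show that the scales of different rows can be far apart, and that the bound within a row fails at degree four.

**Theorem 5.** *Let $n\ge3$ and $k\ge2$.*

(i) *For some tree $G$ with $\Delta(G)=3$ and $4k+5$ edges, a facet-describing inequality of $Q_n(G)$ has two nonzero coefficients whose absolute values are in the ratio $2^k:1$.*

(ii) *For some tree $G$ with $\Delta(G)=4$, a facet-describing inequality of $Q_n(G)$ has three nonzero coefficients in one row whose absolute values are in the ratio $1:(k-1):k$.*

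By (ii), for each $n\ge3$, no finite table of links describes the polytopes of all trees of maximum degree four.

For these trees $Q_n(G)$ is full dimensional. Indeed, coloring outward from any edge, we can keep any two given colors off the adjacent edges. Moreover, $Q_3(G)$ is the face of $Q_n(G)$ on which the other columns vanish, so each of its facet-describing inequalities is the restriction of one for $Q_n(G)$. We may therefore take $n=3$.

For a PI, let $R_v$ be the set of colors of $p_v$, and for $e=uv$ put $T_e:=\{c:f_e(c)=p_u(c)+p_v(c)\}$.

**Lemma 7.** *Let $n=3$, and let $G$ be a tree with $\Delta(G)\le4$. Suppose that a PI satisfies the following for every $v$ and every $e\in\delta(v)$:*

(a) $|T_e\setminus R_v|\ge2$;

(b) *there is a bijection from $\delta(v)\setminus\{e\}$ to $R_v$ that sends each edge $e'$ into $T_{e'}$.*

*If $f_{e_0}$ is not constant, then there is a facet-describing PI $(f',p')$ such that $f'_{e_0}$ is not constant, each $p'_v$ vanishes outside $R_v$, and $f'_e=p'_u+p'_v$ on $T_e$ for every $e=uv$.*

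*Proof.* A coloring is tight for a PI if and only if $x_e\in T_e$ for all $e$ and every color of $R_v$ appears at $v$ for all $v$.

Any choice of $x_e\in T_e$ extends to a tight coloring. At an end $v$ of $e$, color the other edges by (b). If one of them receives the color $x_e$, use (a) to recolor it outside $R_v$. Then continue outward. If $x_e\notin R_v$, the colors at $v$ are $R_v\cup\{x_e\}$. So by (a), no color outside $R_v$ appears at $v$ in all tight colorings.

The given PI is a positive combination of facet-describing inequalities that are tight at all these colorings. One of them has a nonzero row $e_0$. It is a PI by Theorem 2, and the tightness criterion applied to it gives the result. □

*Proof (Theorem 5).* We build a tree and a PI together, and we write $(f',p')$ for the facet given by Lemma 7. Both constructions use two attachments.

A *pendant for $c$* at $v$ is an edge to a new leaf of price zero, with function $p_v(c)\langle c\rangle$. Its set $T_e$ consists of $c$ and the neighbors of $c$ outside $R_v$. We use it only when $c$ has at most one neighbor in $R_v$, so (a) holds.

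An *equalizer* is attached at a vertex $w$ with $p_w=\lambda(b+c)$, where $b,c$ are opposite colors of a square $abcd$. It consists of a new edge $ww'$ with function $\lambda\langle abcd\rangle$, the price $p_{w'}=\lambda(a+d)$, and pendants for $a$ and $d$ at $w'$. Condition (b) holds at $w'$, and $T_{ww'}$ contains all eight colors. So $f'_{ww'}$ vanishes on the opposite square and is a multiple of $\langle abcd\rangle$. Hence $p'_w(b)=p'_w(c)$, and the row $ww'$ has a coefficient $\pm p'_w(b)$.

(i) Take a path $w_0,\dots,w_k$ with prices $p_{w_i}=2^{-i}(b_i+c_i)$, where $\operatorname{dist}(b_0,c_0)=2$. Choose $b_{i+1},c_{i+1}$ to be distinct neighbors of $b_i$ such that the fourth color $d_i$ of the square through $b_i,b_{i+1},c_{i+1}$ is not $c_i$. Give the edge $w_iw_{i+1}$ the function

$$2^{-i-1}\big(\langle b_ib_{i+1}\rangle+\langle b_ic_{i+1}\rangle\big).$$

Its set $T_e$ consists of that square and the third neighbor of $b_i$. Attach an equalizer at each $w_i$, a pendant for $c_0$ at $w_0$, and a pendant for $b_k$ at $w_k$. The tree has $4k+5$ edges, and (a) holds.

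At $w_0$, the three sets $T_e\cap R_{w_0}$ are $\{b_0,c_0\}$, $\{b_0\}$, and $\{c_0\}$. At $w_i$ with $i>0$, they are $\{b_i,c_i\}$ twice and $\{b_i\}$. So (b) holds. Let $e_0$ be the equalizer edge at $w_0$.

On the edge $w_iw_{i+1}$, affinity gives $f'(b_i)+f'(d_i)=f'(b_{i+1})+f'(c_{i+1})$, and $f'(d_i)=0$. Therefore $p'_{w_i}(b_i)=2p'_{w_{i+1}}(b_{i+1})$. The equalizer edges at $w_0$ and $w_k$ carry the required coefficients.

(ii) Take a path $u_2,\dots,u_{k+1}$. For $i\le k$, let $p_{u_i}=a_i+i\,b_i+2c_i$, where $b_i,c_i$ are distinct neighbors of $a_i$. We describe step $i$ in coordinates in which $(a_i,b_i,c_i)=(110,100,010)$. In these coordinates, put $(a_{i+1},b_{i+1},c_{i+1}):=(001,000,011)$, and give the edge $u_iu_{i+1}$ the function

$$f_i(x):=i+1-x^1-(i-1)x^2-i\,x^3 .$$

The last vertex has price $a_{k+1}+(k+1)b_{k+1}$ and pendants for these two colors. The values of $f_i$ at $110,100,010,001,000,101$ are $1,i,2,1,i+1,0$, so these six colors lie in $T_e$. At the other two colors, $f_i\le0$.

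A *halver* at $u_i$ consists of a new edge $u_iw$ carrying the claw with center $010$, a price $p_w$ equal to 1 at $000$ and $011$ and to 0 elsewhere, an equalizer at $w$, and a pendant for $000$ at $w$. Here $T_{u_iw}=\{010,110,000,011,001,111\}$. On this edge $f'$ vanishes at $001$ and $111$, so affinity gives

$$f'(010)=f'(000)+f'(011)=f'(110)+f'(011).$$

The equalizer gives $f'(000)=f'(011)$. Hence $p'_{u_i}(c_i)=2p'_{u_i}(a_i)$.

Attach a halver and a pendant for $b_i$ at each $u_i$ with $i\le k$. At $u_2$, attach a second halver with the roles of $b_2$ and $c_2$ exchanged. At each $u_i$ with $i\le k$, the four sets $T_e\cap R_{u_i}$ are then

$$\{a_i,b_i\},\quad\{a_i,b_i,c_i\},\quad\{a_i,c_i\},\quad\{b_i\}.$$

Any three of them have distinct representatives, so (b) holds there. At the vertices of degree three, (b) holds as in (i). Condition (a) follows from the sets $T_e$ listed above. Let $e_0:=u_ku_{k+1}$.

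The two halvers at $u_2$ give $p'_{u_2}=\lambda p_{u_2}$ for some $\lambda$. Suppose that $p'_{u_i}=\lambda p_{u_i}$. On the edge $u_iu_{i+1}$, the function $f'$ agrees with $\lambda f_i$ at the affinely independent colors $110,100,010,101$, so it equals $\lambda f_i$. Hence $p'_{u_{i+1}}$ agrees with $\lambda p_{u_{i+1}}$ at $a_{i+1}$ and $b_{i+1}$. If $i<k$, the halver gives agreement at $c_{i+1}$ as well.

By induction, $f'_{e_0}=\lambda f_k$. This function is not constant, so $\lambda\ne0$, and the absolute values of its coefficients are in the ratio $1:(k-1):k$. □
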